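# Exploration Unbound, Optimum Unattained

Claude

*Autonomous unpublished manuscript*

## Abstract

Arumugam, Xu and Van Roy (2024) introduced a bandit with unbounded rewards to show that the value of exploration need never run out. Their central result is that neither an agent that always explores nor one that stops exploring is discounted-overtaking optimal. We give a short proof of both statements that covers all randomized, history-dependent policies and treats the discounted and undiscounted cases together. The proof asks only whether the agent ever plays the same action twice, and it shows that no policy at all is optimal. Their further theorem, that a constant exploitation probability in $(0,1)$ is optimal among all policies over a finite horizon, is false as stated. We refute it and prove a corrected version.

## 1 Introduction

Picture a locksmith facing a safe whose combination never ends. Each morning she dials a finite string of digits. If it is a prefix of the combination she collects a prize, and otherwise she pays a fine. Both grow exponentially with the length of the string.

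She can do very well by tossing a suitably biased coin. On heads she redials the longest prefix she knows, and on tails she tries to extend it by one digit. Her expected earnings then grow exponentially.

Still, no plan of hers is best. If she never dials the same string twice, then on average the fines consume the prizes. If she does repeat a string, she learns nothing that morning and could have started on tomorrow's plan a day early. When earnings grow exponentially, gaining a day is eventually worth more than any single prize.

We turn these three observations into a proof of Theorems 1 and 2 of Arumugam, Xu and Van Roy (2024), henceforth AXV. Section 2 fixes notation. Section 3 presents the environment, the main result, and the correction to AXV's Theorem 3. Section 4 discusses earlier work. The remaining proofs are in the appendix and rely on no outside results.

## 2 Problem Formulation

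We consider a noiseless **bandit environment** with countably many actions and possible rewards. At time $t\ge0$ the agent selects an action $A_t$ and receives a reward $Y_t$, determined by $A_t$ and an unknown random parameter $\theta$. A **policy** $\pi$ maps each history $H_t=(A_0,Y_0,\dots,A_{t-1},Y_{t-1})$ to a distribution for $A_t$. For a discount factor $\gamma\in(0,1]$, its return is
$$V^{\gamma,T}_\pi=\mathbb E\left[\sum_{t=0}^{T-1}\gamma^tY_t\right].$$
We take each $Y_t$ to be integrable. Appendix A.5 confirms that this excludes no candidate for optimality. A policy $\pi$ is **discounted-overtaking optimal** if
$$\liminf_{T\to\infty}\left(V^{\gamma,T}_\pi-V^{\gamma,T}_{\pi'}\right)\ge0\qquad\text{for every policy }\pi'.$$

Any policy can be run as a deterministic function of the history and a random **seed** $\xi$ independent of $\theta$. Conversely, any such seeded agent has the same law of histories as the policy $\pi(a\mid h)=\mathbb P(A_t=a\mid H_t=h)$.

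This equivalence goes back to Kuhn (1953) and is immediate here. We have
$$\{H_t=h\}=\{\xi\in B_h\}\cap\{\theta\in C_h\},$$
where $B_h$ is the set of seeds that produce the actions of $h$ when fed its rewards, and $C_h$ is the set of parameters that produce those rewards. The product of the probabilities $\pi(\cdot\mid\cdot)$ along $h$ therefore telescopes to $\mathbb P(\xi\in B_h)$. The same identity shows that the posterior after $h$ is the prior conditioned on $C_h$.

## 3 Impossibility of Optimal Exploration

**Example 1 (AXV).** Fix $\alpha>1$ and $\tau>1$, and put $c=\frac{\alpha+1}{\tau-1}$. The unknown parameter is a sequence $a^*=(a^*_1,a^*_2,\dots)$ of independent *digits*, each geometric on $\{1,2,\dots\}$ with mean $\tau$. An action is a finite string of positive integers. A string of length $k\ge0$ earns $\alpha^k$ if it equals $a^*_{1:k}$, and $-c\alpha^{k-1}$ otherwise. In particular, the empty string $\emptyset$ earns $1$. We assume
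$$(1-\gamma)(\tau+1)<\gamma(\alpha-1).\tag{1}$$

AXV assume (1) with $2\tau$ in place of $\tau+1$, so their whole parameter range is covered, including $\gamma=1$. They say that an agent *exploits* when it replays an action known to give the highest reward so far, and *explores* otherwise.

**Theorem 1.** *In Example 1, no policy is discounted-overtaking optimal. In particular, this holds for every agent that always explores (AXV, Theorem 1) and every agent that stops exploring, at a fixed or a random time (AXV, Theorem 2).*

The benchmark in the proof is the locksmith's coin-tossing policy. Let $w$ be the longest string found to be correct so far, initially $\emptyset$. To *probe* is to play $(w,j)$, where $j$ is the least digit for which this string is untried. The policy $\pi^p$ plays $w$ with probability $p$ and probes otherwise.

**Lemma 1.** *Under $\pi^p$,*
$$\mathbb E[Y_t]=\frac{(\tau+1)p-1}{\tau}\left(1+(1-p)\frac{\alpha-1}{\tau}\right)^t.\tag{2}$$
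*For every $p$ slightly greater than $\frac1{\tau+1}$, the return $V^{\gamma,T}_{\pi^p}$ tends to $+\infty$ exponentially fast.*

This lemma alone disposes of every policy that AXV analyze in proving their Theorems 1 and 2. The agent that always probes has negative expected reward at every step. The agent that learns $N$ digits and then exploits has return at most $\alpha^NT$. Both are overtaken by $\pi^p$.

A general agent may guess several digits at once, replay inferior actions, or stop at a random time. The next two lemmas cover every such possibility.

**Lemma 2.** *A policy that with positive probability plays some action twice is not discounted-overtaking optimal.*

**Lemma 3.** *A policy $\pi$ that almost surely never plays an action twice has $V^{\gamma,T}_\pi\le1$ for all $T$.*

*Proof of Theorem 1.* By Lemma 2, an optimal policy never repeats an action. By Lemma 3, its return is at most $1$. By Lemma 1, some $\pi^p$ overtakes it. $\square$

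Over a finite horizon, AXV's Theorem 3 asserts that, for every $T$, the return $V^{1,T}$ is maximized over all policies by one that exploits at each step with a probability $p_T^*\in(0,1)$. Their Conjecture 1 is that $p^*_T\to\frac{\alpha+1}{\alpha+\tau}$.

That theorem is false, and the following result records what holds in its place. We count $\emptyset$ as known from the outset, since otherwise no agent could exploit at time $0$.

**Theorem 2.** *In Example 1, let $T\ge1$ and $\kappa=\frac{\alpha-1}{\tau+1}$.*

*(a) A policy that, at every step and given the history, both exploits and explores with positive probability does not maximize $V^{1,T}$.*

*(b) Let $p_T^*$ maximize $V^{1,T}_{\pi^p}$ over $p\in[0,1]$. Then $p^*_T\in(0,1)$ if and only if $T>1+2/\kappa$. Moreover, $p^*_T\to\frac1{\tau+1}$ as $T\to\infty$.*

*(c) Among policies that only exploit or probe, $V^{1,T}$ is maximized by a deterministic rule: probe when more than $1/\kappa$ steps remain after the current one, and exploit otherwise.*

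The case $T=1$ of part (a) also refutes AXV's statement if its probabilities are read as unconditional. Part (b) rescues the statement for long horizons by restricting the competitors to the family $\pi^p$. Even there the conjecture fails, since $\frac1{\tau+1}<\frac{\alpha+1}{\alpha+\tau}$.

## 4 Discussion

We first compare our argument with the original and identify where its ingredients come from. We then consider what it suggests about tuning an agent.

### 4.1 Prior Work

The environment, the policies $\pi^p$, and the two non-optimality statements are due to AXV, and we know of no earlier proof other than theirs. They introduce the discovery times of successive digits and evaluate returns in four calculations, one for each kind of agent with $\gamma<1$ and with $\gamma=1$. The one-step recursion behind Lemma 1 replaces all four. They restrict attention to agents that search one digit at a time by an appeal to symmetry. Lemmas 2 and 3 make that restriction unnecessary. Xu, Zhu and Van Roy (2026) continue the study of perpetual learning with a different environment and criterion.

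Lemma 2 adapts a classical principle: if it is optimal to pull an arm that reveals nothing, then it is optimal to keep pulling it (Bradt, Johnson and Karlin, 1956; Bellman, 1956; Berry and Fristedt, 1979). AXV recall this reasoning for bounded rewards in their introduction. Our observation is that enough of it survives under the overtaking criterion when rewards are unbounded. Lemma 3 uses the standard fact that a random variable is best guessed in decreasing order of probability (see Massey, 1994).

The failure of an optimum to exist is familiar in growth theory, where a planner may always gain by deferring consumption. Koopmans (1967) called this the paradox of the indefinitely postponed splurge. Example 1 behaves similarly, with known digits in the role of capital.

### 4.2 Towards Practical Agent Design

With no optimal policy to approximate, a designer can still compare growth rates. Formula (2) displays the trade-off: lowering $p$ raises the growth rate but shrinks the leading factor, which vanishes at $p=\frac1{\tau+1}$. For $\alpha=2$ and $\tau=4$, the conjectured choice $p=\frac12$ earns $\frac38\left(\frac98\right)^t$ in expectation at time $t$. The choice $p=\frac14$ earns $\frac1{16}\left(\frac{19}{16}\right)^t$, and the best constant tends to $\frac15$ as the horizon grows.

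## 5 Conclusion

Asking whether an agent ever repeats itself yields both of AXV's non-optimality theorems, and it rules out every other policy too. Randomization therefore does not restore optimality. Their case for perpetual exploration nevertheless stands. An agent that stops exploring by a fixed date earns at most linearly, while one that keeps probing at a suitable constant rate earns exponentially.

## A Analysis

### A.1 Proof of Lemma 1

Let $K_t$ be the length of $w$ at time $t$. The digits are independent and memoryless, so given the history a probe succeeds with probability $1/\tau$. Its expected reward is
$$\frac1\tau\,\alpha^{K_t+1}-\frac{\tau-1}{\tau}\,c\,\alpha^{K_t}=-\frac{\alpha^{K_t}}\tau.\tag{3}$$
Writing $g(p)=1+(1-p)\frac{\alpha-1}\tau$, we obtain
$$\mathbb E[Y_t\mid H_t]=\left(p-\frac{1-p}\tau\right)\alpha^{K_t},\qquad \mathbb E\left[\alpha^{K_{t+1}}\mid H_t\right]=g(p)\,\alpha^{K_t}.$$
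Since $K_0=0$, this gives (2). Condition (1) says exactly that $\gamma\, g\!\left(\frac1{\tau+1}\right)>1$. For $p$ slightly greater than $\frac1{\tau+1}$, we still have $\gamma g(p)>1$, and the leading factor in (2) is positive. $\square$

### A.2 Proof of Lemma 2

Suppose that $\pi$ is optimal and repeats an action with positive probability. There are countably many histories, so some event $E=\{H_t=h,\ A_t=a\}$, with $a$ already played in $h$, has positive probability. On $E$, the reward $Y_t$ is a known constant $r$.

Let $\nu$ be the continuation of $\pi$ after the history $(h,a,r)$. For a policy $\sigma$, let $W_\sigma(n)$ be its $n$-step discounted return when $a^*$ has law $\mathbb P(\cdot\mid E)$.

Consider the seeded agent that follows $\pi$, except that on $E$ it discards the draw $a$ and immediately starts $\sigma$. At horizon $t+n$, the return of $\pi$ minus the return of this agent is
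$$\mathbb P(E)\,\gamma^t\,\big(r+\gamma W_\nu(n-1)-W_\sigma(n)\big).$$
Optimality therefore implies, for each $\sigma$,
$$W_\sigma(n)\le r+1+\gamma W_\nu(n-1)\qquad\text{for all large }n.\tag{4}$$
Take $\sigma=\nu$, which simply skips the repeated step. Then (4) shows that $\max\{W_\nu(n),0\}$ eventually increases by at most $|r|+1$ per step, so it is $O(n)$. By (4) again, every $W_\sigma(n)$ is bounded above by a linear function of $n$.

We now exhibit a $\sigma$ that violates this bound. Let $m$ be the greatest length of an action in $h$, and choose a string $x$ with $\delta=\mathbb P(a^*_{1:m}=x\mid E)>0$. Let $\sigma$ first play $x$. If $x$ is wrong, $\sigma$ plays $\emptyset$ forever. If $x$ is correct, $\sigma$ runs $\pi^p$ on the remaining digits, prefixing every action with $x$.

The digits beyond position $m$ still have their prior law, and the prefix multiplies every reward by $\alpha^m$. Hence
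$$W_\sigma(n)\ge-c\alpha^{m-1}+\gamma\,\delta\,\alpha^m\,V^{\gamma,n-1}_{\pi^p}.$$
For $p$ as in Lemma 1, this grows exponentially, a contradiction. $\square$

### A.3 Proof of Lemma 3

We charge each wrong action to its first wrong digit. Fix $T$ and $k\ge1$. Let $M_k$ be the number of the first $T$ actions whose first wrong digit is in position $k$. Let $S_k$ be the event that one of the first $T$ actions begins with $a^*_{1:k}$. We claim that
$$\mathbb E[M_k]\ge(\tau-1)\,\mathbb P(S_k).\tag{5}$$

Condition on the seed and on $a^*_{1:k-1}$. Simulate the agent for $T$ steps, giving actions shorter than $k$ their true rewards and declaring all other actions wrong. List the simulated actions that have length at least $k$ and begin with $a^*_{1:k-1}$, and let $d_1,\dots,d_n$ be their $k$-th digits, in order. The conditioning fixes this list.

The true run agrees with the simulation up to and including the first action that begins with $a^*_{1:k}$. Therefore $S_k=\{a^*_k\in\{d_1,\dots,d_n\}\}$, and $M_k\ge i$ whenever $a^*_k\notin\{d_1,\dots,d_i\}$.

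Put $\rho=1-1/\tau$. Any $i$ values of $a_k^*$ have total probability at most $1-\rho^i$. Thus, conditionally,
$$\mathbb E[M_k]\ge\sum_{i=1}^n\rho^i=(\tau-1)(1-\rho^n)\ge(\tau-1)\,\mathbb P(S_k).$$
Averaging gives (5).

An agent that never repeats collects each prize at most once, and a first error in position $k$ costs at least $c\alpha^{k-1}$. So
$$\sum_{t<T}Y_t\le1+\sum_{k\ge1}\alpha^k\mathbf 1_{S_k}-\sum_{k\ge1}c\,\alpha^{k-1}M_k.$$
The last sum is at most the total of the fines, so it has finite mean. By (5) and $c(\tau-1)>\alpha$, that mean is at least the mean of the preceding sum. Hence $V^{1,T}_\pi\le1$ for every $T$. Finally,
$$V^{\gamma,T}_\pi=\gamma^{T-1}V^{1,T}_\pi+(1-\gamma)\sum_{s=1}^{T-1}\gamma^{s-1}V^{1,s}_\pi$$
is a convex combination of undiscounted returns, so it is also at most $1$. $\square$

### A.4 Proof of Theorem 2

**(a)** With positive probability, the policy exploits at each of the first $T-1$ steps. It has then played only $\emptyset$ and learned nothing. After this history, an action of length $k\ge1$ is correct with probability at most $1/\tau$. As in (3), its expected reward is at most $-\alpha^{k-1}/\tau$, whereas $\emptyset$ earns $1$. Playing $\emptyset$ with certainty after this one history strictly increases $V^{1,T}$.

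**(b)** Substitute $u=(1-p)\frac{\tau+1}\tau$. By (2), the return $V^{1,T}_{\pi^p}$ equals
$$f(u)=(1-u)\sum_{t<T}(1+\kappa u)^t=(1-u)\sum_{j<T}b_ju^j,\qquad b_j=\binom T{j+1}\kappa^j.$$
Since $f(0)=T$ and $f(u)\le0$ for $u\ge1$, every maximizer lies in $[0,1)$.

If $\kappa(T-1)>2$, then $f'(0)=T\left(\frac{\kappa(T-1)}2-1\right)>0$. Every maximizer is then positive, so $p_T^*\in(0,1)$. Otherwise $b_{j+1}/b_j=\kappa\frac{T-j-1}{j+2}\le1$ for all $j<T$. Then $f(u)\le T(1-u^T)<T$ on $(0,1)$, so $p^*_T=1$.

For the limit, fix $0<v<v'<1$. For all large $T$,
$$\max_{[0,v]}f\le T(1+\kappa v)^{T-1}<(1-v')(1+\kappa v')^{T-1}\le f(v').$$
The maximizers therefore tend to $u=1$, which corresponds to $p=\frac1{\tau+1}$.

**(c)** By (3) and backward induction, the optimal value in this class, with $K$ digits known and $n$ steps left, is $v_n\alpha^K$. Here $v_0=0$ and
$$v_{n+1}=\max\left\{1+v_n,\ -\frac1\tau+\left(1+\frac{\alpha-1}\tau\right)v_n\right\}.$$
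The second entry corresponds to probing, and it is strictly larger exactly when $\kappa v_n>1$. By induction, $v_n\ge n$ always, and $v_n=n$ as long as $\kappa n\le1$. So probing is strictly better exactly when $\kappa n>1$. $\square$

### A.5 Policies with Non-Integrable Rewards

Write $|A_t|$ for the length of $A_t$. The reward $Y_t$ is integrable exactly when $\mathbb E[\alpha^{|A_t|}]<\infty$. Suppose this first fails at time $t$. Let $m$ be the greatest length of an action in $H_t$, with $m=0$ if $t=0$. Then $\mathbb E[\alpha^m]<\infty$.

Fix $T>t$, and condition on the seed, $H_t$ and $a^*_{1:m}$. The simulation in A.3, with $k=m+1$, shows that with probability at least $\rho^T$ no action longer than $m$ succeeds within $T$ steps. If that happens and $|A_t|>m$, the discounted sum of rewards is at most $T\alpha^m-\gamma^tc\,\alpha^{|A_t|-1}$.

The negative part of the discounted sum thus has infinite mean. So $V^{\gamma,T}_\pi$ is $-\infty$ or undefined for every $T>t$, and such a policy cannot satisfy the definition of optimality.
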